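# SUPERLINEAR WEIGHTS IN THE PALAIS-SMALE CONDITION FOR POLYNOMIALS: THE EXACT DEFORMATION THRESHOLD IN EVEN DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Let $n\ge2$, $d\ge3$ and $N=\lfloor((d-1)^n-1)/d\rfloor$. For polynomials of degree at most $d$ on $\mathbb R^n$, we prove a deformation lemma and a mountain pass theorem under the Palais-Smale condition with weight $(1+\|x\|)^{1+\theta}$, for every $0\le\theta<1/N$. For the deformation lemma the bound $1/N$ is exact if $n$ is even, and exact up to a factor of two if $n$ is odd. For both results it is asymptotically exact as $d\to\infty$ with $n$ fixed.

AMS (MOS) Subject Classification. 58E05, 49J35, 14P10

## 1. INTRODUCTION AND STATEMENTS OF RESULTS

In this paper we measure how far the compactness hypothesis in the deformation lemma and the Mountain Pass Theorem of Kristály, Motreanu and Varga [11] can be weakened when the functional is a polynomial. Their weight is globally Lipschitz, so it grows at most linearly. For polynomials a larger power is allowed, and we construct examples showing where the improvement stops.

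Fix integers $n\ge2$ and $d\ge3$, and let $\mathcal P_{n,d}$ be the set of real polynomials of degree at most $d$ on $\mathbb R^n$. We use the norm $\|x\|=\max_i|x_i|$ and the usual scalar product $(\cdot,\cdot)$. The dual norm of $\nabla f(x)$ is $\lambda(x)=\sum_i|\partial_if(x)|$. For $c\in\mathbb R$ and $\delta>0$ we write

$$f^c=\{x: f(x)\le c\},\qquad K_c=\{x:\lambda(x)=0,\ f(x)=c\},\qquad (K_c)_\delta=\{x: dist(x,K_c)<\delta\}.$$

A *weight* is any function $\varphi:\mathbb R^n\to[1,\infty)$. As in [11], the *$(\varphi-C)_c$-condition* requires that $\{x^j\}$ have a convergent subsequence whenever $f(x^j)\to c$ and $\varphi(x^j)\lambda(x^j)\to0$. A larger weight gives a weaker condition. Our main examples are

$$\varphi_\theta(x)=(1+\|x\|)^{1+\theta},\qquad\theta\ge0 .$$

The case $\theta=0$ is the condition of Cerami [3]. Zhong [16] admits weights $1+h(\|x\|)$ with $\int^\infty dr/(1+h(r))=\infty$; see Corvellec [4] for the interpretation as a change of metric. These theories do not cover any $\theta>0$, since a vector field bounded by $\varphi_\theta$ may have trajectories that reach infinity in finite time.

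Our results are governed by the integer

$$N=N(n,d)=\left\lfloor\frac{(d-1)^n-1}{d}\right\rfloor .$$

For even $n$ the fraction is already an integer. For odd $n$ we have $N(n,d)=(d-1)N(n-1,d)$. We consider weights such that

$$\liminf_{r\to\infty}\ r^{-1-1/N}\sup_{\|x\|=r}\varphi(x)=0. \tag{1}$$

These include all globally Lipschitz weights and all $\varphi_\theta$ with $\theta<1/N$.

**Theorem 1.** *Let $\varphi$ be a weight verifying (1), and let $f\in\mathcal P_{n,d}$ satisfy the $(\varphi-C)_c$-condition. Given $\varepsilon_0>0$ and a neighborhood $U$ of $K_c$, one can find $\varepsilon\in(0,\varepsilon_0)$ and a continuous map $\eta:\mathbb R^n\times[0,1]\to\mathbb R^n$ with the following properties, for all $x$ and $t$:*

(a) $\|\eta(x,t)-x\|\le(1+\|x\|)te^t$;

(b) $\eta(x,t)=x$ *if* $|f(x)-c|>\varepsilon_0$;

(c) $f(\eta(x,t))\le f(x)$;

(d) *the inequality in* (c) *is strict unless* $\eta(x,t)=x$;

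(e) $\eta(f^{c+\varepsilon},1)\subset f^{c-\varepsilon}\cup U$;

(f) $\eta(f^{c+\varepsilon}\setminus U,1)\subset f^{c-\varepsilon}$.

These are the conclusions that [11] obtains for Cerami's weight. They lead to a minimax principle.

**Theorem 2.** (Mountain Pass Theorem) *Let $f\in\mathcal P_{n,d}$, let $\Gamma$ be the set of continuous paths $\gamma:[0,1]\to\mathbb R^n$ joining two given points $x^0,x^1$, and put*

$$c=\inf_{\gamma\in\Gamma}\max_{t\in[0,1]}f(\gamma(t)). \tag{2}$$

*If $c>\max\{f(x^0),f(x^1)\}$ and $f$ satisfies the $(\varphi-C)_c$-condition for a weight verifying (1), then $K_c\ne\emptyset$.*

**Remark 1.** Kurdyka, Orro and Simon [12] showed that, for each polynomial $f$, Cerami's weight can be replaced by $\varphi_\theta$ with some $\theta>0$ depending on $f$. An explicit value, of size about $d^{-n^2}$, can be read from the real arcs of order at most $(d+1)^n(d^n+2)^{n-1}$ constructed by Jelonek and Kurdyka [9]. Our value $1/N$ is about $d^{1-n}$.

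The closest sharp result we know is due to Gwoździewicz and Spodzieja [7]. If a polynomial of degree $d>2$ on $\mathbb C^2$ has a critical value at infinity, then the Łojasiewicz exponent at infinity of its gradient is at most $-1-1/(d-2)$. Since $N(2,d)=d-2$, our constant in the plane is theirs. Dinh and Pham [5] proved the related qualitative statement that a mountain pass value is a critical value or a tangency value at infinity.

We now turn to the limits of the improvement. Put $N^*=N$ if $n$ is even and $N^*=\lfloor d/2\rfloor N(n-1,d)$ if $n$ is odd. Then $N/2\le N^*\le N$.

**Theorem 3.** *For all $n\ge2$ and $d\ge3$ there is $f\in\mathcal P_{n,d}$ such that*

$$\inf_{x\in\mathbb R^n}(1+\|x\|)^{1+1/N^*}\lambda(x)>0, \tag{3}$$

*while for $c=0$, $\varepsilon_0=1/8$ and $U=\emptyset$ no $\varepsilon>0$ and continuous $\eta$ satisfy both* (b) *and* (e). *If $n=2$, then $0$ is also the value (2) for two points at which $f<0$.*

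By (3), this polynomial has no critical points and satisfies the $(\varphi_{1/N^*}-C)_c$-condition at every level. In particular, Theorem 2 fails in the plane at $\theta=1/N$. A radial weight that violates (1) dominates a positive multiple of $\varphi_{1/N}$, so Theorems 1 and 3 give the following characterization.

**Corollary 1.** *Let $n$ be even and let $\varphi(x)=w(\|x\|)$ be a weight. The $(\varphi-C)_c$-condition implies the conclusion of Theorem 1, for all $f\in\mathcal P_{n,d}$ and all $c$, if and only if*

$$\liminf_{r\to\infty}\frac{w(r)}{r^{\,1+d/((d-1)^n-1)}}=0 .$$

For example, the critical power for cubics on $\mathbb R^4$ is $6/5$.

The obstruction in Theorem 3 is a linking of dimension $\lfloor n/2\rfloor$. One might therefore expect mountain passes to tolerate substantially larger exponents. For large degrees they do not, even under the more restrictive geometry assumed in [11].

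**Theorem 4.** *For each $n\ge2$ there are constants $d_n$ and $C_n$ with the following property. For every $d\ge d_n$ there exist $f\in\mathcal P_{n,d}$, $x^1\in\mathbb R^n$ and $\rho,\alpha>0$ such that*

(i) *$f(0)=0$, and $f(x)\ge\alpha$ whenever $\|x\|=\rho$;*

(ii) *$\|x^1\|>\rho$ and $f(x^1)<0$;*

(iii) *$f$ satisfies the $(\varphi_\theta-C)_c$-condition for every $\theta\ge(1+C_nd^{-1/4})/N$, where $c$ is given by (2) with $x^0=0$;*

(iv) *$K_c=\emptyset$.*

**Remark 2.** The conclusion of Theorem 1 implies that of Theorem 2, so it also fails for these polynomials. Thus $1/N$ is asymptotically the best exponent for both theorems in every fixed dimension. We do not determine the exact threshold for Theorem 1 when $n$ is odd, or for Theorem 2 when $n\ge3$.

All four theorems are proved in Section 2.

## 2. PROOFS

We use standard facts about semialgebraic sets, for which we refer to Bochnak, Coste and Roy [1]: curve selection, semialgebraic choice, Puiseux expansions, and the finiteness of the set of critical values of a polynomial. We also use Bézout's inequality (Fulton [6], Example 8.3.1). It states that the degrees of the irreducible components of a complex algebraic set defined by $m$ polynomials of degree at most $d-1$ have sum at most $(d-1)^m$.

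The number $N$ enters through the first lemma.

**Lemma 1.** *Let $0\le m\le n-1$, and let $g(y,s)$ be a real polynomial of degree at most $d$ on $\mathbb R^m\times\mathbb R$. Suppose that points $y(s)$ are given for all large $s$, with*

$$\nabla_yg(y(s),s)=0,\qquad g(y(s),s)-c\sim as^{-\kappa}\quad(s\to\infty),$$

*where $a\ne0$ and $\kappa>0$. Then $\kappa\ge1/N$.*

**Proof.** Let $Y=\{\nabla_yg=0\}\subset\mathbb C^{m+1}$. Some irreducible component $Y_0$ of $Y$ contains $(y(s_j),s_j)$ for a sequence $s_j\to\infty$. On the regular part of $Y_0$ we have

$$dg=(\partial_sg)\,ds. \tag{4}$$

Hence the map $\pi=(s,g):Y_0\to\mathbb C^2$ has generic rank one, and the Zariski closure $\Delta$ of its image is an irreducible curve.

We first replace $Y_0$ by a curve. Choose a regular point $o$ of $Y_0$ that lies on no other component of $Y$ and at which $ds|_{Y_0}\ne0$. Choose an affine subspace $L$ through $o$, of codimension $\dim Y_0-1$, whose direction meets $T_oY_0$ in a line on which $ds\ne0$. Near $o$ the set $Y\cap L$ is a smooth curve. The irreducible component $Z$ of $Y\cap L$ through $o$ is therefore a curve in $Y_0$ on which $s$ is not constant. By Bézout's inequality in $L$,

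$$\deg Z\le(d-1)^m .$$

The set $\pi(Z)$ omits only finitely many points of $\Delta$.

Let $S$ be the compact Riemann surface normalizing the projective closure of $Z$. For large $j$ there are points $P_j\in S$ at which $(s,g)$ takes the value $(s_j,g(y(s_j),s_j))$. Passing to a subsequence, we may assume that $P_j\to P\in S$. At $P$ the function $s$ has a pole of some order $q\ge1$, and $g-c$ has a zero of some finite order $p\ge1$. Comparing their sizes along $P_j$ gives $\kappa=p/q$. Identity (4) holds on $S$, so $\partial_sg$ has a zero of order exactly $p+q$ at $P$.

For $Q\in S$ let $\nu(Q)\ge0$ be the largest pole order at $Q$ of the $m+1$ coordinate functions. Counting the poles of a generic affine function gives $\sum_Q\nu(Q)=\deg Z$. Clearly $\nu(P)\ge q$. The function $\partial_sg$ has pole order at most $(d-1)\nu(Q)$ at each $Q$, and it has no pole at $P$. It has as many zeros as poles, so

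$$p+q\le(d-1)\sum_{Q\ne P}\nu(Q)\le(d-1)\big((d-1)^m-q\big).$$

Thus $p+dq\le(d-1)^n$. Since $p\ge1$, we obtain $q\le N$ and $\kappa\ge1/N$. □

Next we construct a descent field that points into all large cubes. Replacing a compactness condition by a boundary condition of this kind goes back to Schechter [13]. The use of cubes to lower the degree of the tangency curve comes from Kollár [10], who credits Gwoździewicz.

**Lemma 2.** *Under the hypotheses of Theorem 1, the set $K_c$ is compact, and there exist $R,\bar\varepsilon>0$ and a smooth vector field $v$ on $\Omega=\{|f-c|<\bar\varepsilon\}\setminus K_c$ such that*

$$(\nabla f(x),v(x))=-1, \tag{5}$$

$$x_iv_i(x)<0\quad\text{whenever }|x_i|=\|x\|\ge R. \tag{6}$$

**Proof.** We always have $(\nabla f(x),x)\ge-\|x\|\lambda(x)$. Let $T$ be the semialgebraic set on which equality holds. It contains all critical points, and

$$x_i\,\partial_if(x)=-\|x\|\,|\partial_if(x)|\qquad(x\in T,\ 1\le i\le n). \tag{7}$$

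We claim that for some $R,\bar\varepsilon>0$,

$$T\cap\{\|x\|\ge R,\ |f(x)-c|<\bar\varepsilon\}=\emptyset. \tag{8}$$

Otherwise, curve selection gives a semialgebraic curve $x(s)\in T$, defined for large $s$, with $\|x(s)\|=s$ and $h(s):=f(x(s))\to c$. For large $s$ the curve is $C^1$. Moreover, there are a fixed nonempty index set $I$ and fixed signs $\sigma_i$ such that $x_i(s)=\sigma_is$ for $i\in I$ and $|x_i(s)|<s$ for $i\notin I$.

Substitute $x_i=\sigma_is$, $i\in I$, in $f$, and denote the remaining variables by $y$. We obtain a polynomial $g(y,s)$ of degree at most $d$. By (7), $\nabla_yg$ vanishes along the curve and

$$h'(s)=\sum_{i\in I}\sigma_i\,\partial_if(x(s))=-\lambda(x(s)).$$

Either $h(s)=c$ for all large $s$, or the Puiseux expansion of $h-c$ begins with a term $as^{-\kappa}$, $\kappa>0$. In the second case $\kappa\ge1/N$ by Lemma 1. Differentiating, we get $\lambda(x(s))=O(s^{-1-1/N})$ in both cases. By (1), $\varphi(x(s_j))\lambda(x(s_j))\to0$ for some $s_j\to\infty$. This contradicts the $(\varphi-C)_c$-condition and proves (8).

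In particular $K_c$ is compact. Decrease $\bar\varepsilon$ so that $(c-\bar\varepsilon,c+\bar\varepsilon)$ contains no critical value other than possibly $c$. For each $x\in\Omega$ there is then a point $z$ with

$$\|z\|<\max\{\|x\|,R\},\qquad(\nabla f(x),z-x)<0. \tag{9}$$

If $\|x\|<R$, take $z=x-t\nabla f(x)$ with small $t>0$. If $\|x\|\ge R$, take $z_i=-t\|x\|\operatorname{sign}\partial_if(x)$ with $t<1$ close to $1$; this works because $x\notin T$.

The conditions (9) are open in $x$ and convex in $z$. A partition of unity therefore gives a smooth map $z(x)$ satisfying them on $\Omega$. The field

$$v(x)=\frac{z(x)-x}{|(\nabla f(x),z(x)-x)|}$$

has properties (5) and (6). □

**Proof of Theorem 1.** Choose $\delta\in(0,1)$ with $(K_c)_{3\delta}\subset U$. Enlarge the number $R$ of Lemma 2 so that $(K_c)_{3\delta}\subset\{\|x\|\le R\}$. Let $M\ge1$ bound $\|v\|$ on the compact set

$$\{\|x\|\le R,\ |f(x)-c|\le\bar\varepsilon/2\}\setminus(K_c)_\delta,$$

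and fix $\varepsilon>0$ with $2\varepsilon<\min\{\varepsilon_0,\bar\varepsilon/2,\delta/M\}$.

Take a locally Lipschitz function $\psi:\mathbb R^n\to[0,1]$ that vanishes on $(K_c)_\delta\cup\{|f-c|\ge2\varepsilon\}$ and equals $1$ on $\{|f-c|\le\varepsilon\}\setminus(K_c)_{2\delta}$. The field $V=2\varepsilon\psi v$, extended by zero, is locally Lipschitz on $\mathbb R^n$. It satisfies $\|V(x)\|<\delta$ for $\|x\|\le R$.

Let $\sigma(x,t)$ be the flow of $V$. By (6), the continuous function $t\mapsto\max\{\|\sigma(x,t)\|,R\}$ has nonpositive right derivative, so it is nonincreasing. The flow is therefore defined for all $t\ge0$. By (5),

$$\frac d{dt}f(\sigma(x,t))=-2\varepsilon\,\psi(\sigma(x,t)). \tag{10}$$

Define $\eta(x,t)=\sigma(x,\max\{0,10t-9\})$.

For $0\le t\le1$, the distance $\|\sigma(x,t)-x\|$ is at most $\delta$ if $\|x\|\le R$, and at most $2\|x\|$ otherwise. Since $te^t>2$ for $t\ge9/10$, assertion (a) follows. Assertions (b) and (c) follow from the choice of $\psi$ and from (10). If $\eta(x,t)\ne x$, then $\psi(x)>0$, and (10) gives (d).

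Finally, suppose that $f(x)\le c+\varepsilon$ and $f(\sigma(x,1))>c-\varepsilon$. The arc $\sigma(x,[0,1])$ lies in $\{|f-c|\le\varepsilon\}$. It must meet $(K_c)_{2\delta}$, since otherwise $f$ would drop by $2\varepsilon$ along it. The speed inside $(K_c)_{3\delta}$ is less than $\delta$, so the whole arc lies in $(K_c)_{3\delta}$. Hence both $x$ and $\eta(x,1)$ belong to $U$. This proves (e) and (f). □

**Proof of Theorem 2.** Suppose that $K_c=\emptyset$. Use Theorem 1 with $U=\emptyset$ and $0<\varepsilon_0<c-\max\{f(x^0),f(x^1)\}$. Choose $\gamma\in\Gamma$ with image in $f^{c+\varepsilon}$. By (b) the path $\eta(\gamma(\cdot),1)$ belongs to $\Gamma$, and by (e) its image lies in $f^{c-\varepsilon}$. This contradicts (2). □

**Proof of Theorem 3.** Put $a=d-1$ and $k=\lfloor n/2\rfloor$. In the variables $\xi_1,y_1,\dots,\xi_k,y_k$, with the convention $y_0=1$, define

$$F=\sum_{j=1}^k(A_j-B_j),\qquad A_j=\xi_jy_{j-1}^{\,a},\qquad B_j=\xi_j^{\,a}y_j .$$

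For $k=1$ and $d=3$ this is the example of Broughton [2]. If $n$ is even, let $f=F$ and $b=1$. If $n$ is odd, call the last variable $z$ and let

$$f=F+(z-y_k^b)^2,\qquad b=\lfloor d/2\rfloor .$$

In both cases $f\in\mathcal P_{n,d}$ and $N^*=bw_k$, where $w_j=(a^{2j}-1)/(a+1)$.

Write $\tau=1+\|x\|$. If (3) fails, there is a sequence along which $\tau^{1+1/N^*}\lambda\to0$, and hence $\lambda\to0$. All the estimates below refer to late terms of this sequence.

We have $|y_k|^b\le\tau$; for odd $n$ this follows from $\partial_zf=2(z-y_k^b)\to0$. For odd $n$ we also have $y_k\partial_{y_k}F=y_k\partial_{y_k}f+by_k^b\partial_zf$. Thus, for either parity, the quantities

$$\xi_j\partial_{\xi_j}F=A_j-aB_j,\qquad y_j\partial_{y_j}F=aA_{j+1}-B_j\qquad(A_{k+1}=0)$$

are all $O(\tau\lambda)$. Solving successively for $B_k,A_k,B_{k-1},\dots,A_1$, we obtain

$$M:=\max_j|A_j|=O(\tau\lambda)=o(\tau^{-1/N^*}). \tag{11}$$

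We show by induction that $M^{w_j}|y_j|$ is bounded away from zero. For $j=0$ this quantity is $1$. Assume the assertion for $j-1$. Then $|y_{j-1}|\ge1$, because either $j=1$, or $w_{j-1}>0$ and $M\to0$. Since

$$\partial_{\xi_j}f=y_{j-1}^a-a\xi_j^{a-1}y_j\to0,$$

we get $2a|\xi_j|^{a-1}|y_j|\ge|y_{j-1}|^a$. Multiplication by $|y_{j-1}|^{a(a-1)}$ gives $2aM^{a-1}|y_j|\ge|y_{j-1}|^{a^2}$. As $w_j=a-1+a^2w_{j-1}$, it follows that

$$2aM^{w_j}|y_j|\ge\big(M^{w_{j-1}}|y_{j-1}|\big)^{a^2},$$

which completes the induction. Therefore $M^{N^*}\tau\ge(M^{w_k}|y_k|)^b$ is bounded away from zero. This contradicts (11), and (3) is proved.

We now exhibit the linking. Let $Q=[-1,1]^k$ and $\Lambda\ge2$. Define a continuous map $\Phi_\Lambda:Q\to\mathbb R^n$ recursively by

$$\xi_j=s_j\,y_{j-1}^{-a},\qquad y_j=\big(\tfrac12+\Lambda s_j^+\big)\,y_{j-1}^{a^2},$$

where $s^+=\max\{s,0\}$, and by $z=y_k^b$ if $n$ is odd. All $y_j$ are positive, so $\xi_j$ has the sign of $s_j$. Moreover,

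$$f(\Phi_\Lambda(s))=\sum_{j=1}^k\chi(s_j),\qquad\chi(t)=t-\big(\tfrac12+\Lambda t^+\big)t^a .$$

On $[-1,0]$ we have $\chi(t)\le-|t|/2$. On $[0,1]$ we have $\chi(t)\le t-\Lambda t^{a+1}\le\Lambda^{-1/a}$. Also $\chi(\pm1)\le-1/2$. Given $\varepsilon>0$, we can therefore choose $\Lambda$ so large that

$$f\circ\Phi_\Lambda\le\varepsilon\ \text{ on }Q,\qquad f\circ\Phi_\Lambda\le-\tfrac14\ \text{ on }\partial Q. \tag{12}$$

Suppose that $\eta$ satisfies (b) and (e), and let $\Psi=\eta(\Phi_\Lambda(\cdot),1)$. By (e), $f\circ\Psi\le-\varepsilon$ on $Q$. By (b), $\Psi=\Phi_\Lambda$ on $\partial Q$, so $\pm\xi_j(\Psi(s))>0$ on the face $s_j=\pm1$. The Poincaré-Miranda theorem gives a point of $\Psi(Q)$ at which $\xi_1=\dots=\xi_k=0$. At such a point $f\ge0$, a contradiction.

If $n=2$, then $f=\xi-\xi^ay$ is negative at $x^0=(-1,\frac12)$ and $x^1=(1,2)$. Every path between these points meets $\{\xi=0\}$, so the value (2) is nonnegative. The path $\Phi_\Lambda$, followed by the segment from $(1,\frac12+\Lambda)$ to $x^1$, lies in $f^\varepsilon$ by (12). Hence that value is $0$. □

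**Remark 3.** The inequality (3) and the linking argument survive the addition of $\|w\|_H^2$, where $w$ is a new variable in a Hilbert space $H$. Take $d=3$ and $n$ large. It follows that on an infinite-dimensional Hilbert space the deformation lemma of [11] cannot be extended to any $\varphi_\theta$ with $\theta>0$, even for continuous cubic polynomials.

For Theorem 4 we need monomials whose exponent matrix has determinant one and which use almost all of the available degree. The next lemma provides them. Its counting argument is the standard one for modular hyperbolas; see Shparlinski [14].

**Lemma 3.** *Fix $k\ge1$ and put $H=\lceil2d^{3/4}\rceil$. For all large $d$ there exist distinct primes $p_1,\dots,p_k\in[d-5H,d-4H]$, integers $b_i,h_i\in[2H,4H]$ and a positive integer $h_0=O(d^{1/2})$ such that*

$$h_0-\sum_{i=1}^k\frac{b_ih_i}{p_i}=\frac1A,\qquad A=p_1\cdots p_k. \tag{13}$$

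**Proof.** By Ingham [8], the number of primes in $[x,x+x^{3/4}]$ is asymptotic to $x^{3/4}/\log x$. So the primes exist.

Let $p$ be one of them and let $r\not\equiv0\pmod p$. Let $\nu(j)$ count the pairs in $\{H+1,\dots,2H\}^2$ with sum congruent to $j$ modulo $p$. Write $\nu(j)=p^{-1}\sum_\alpha\hat\nu(\alpha)e^{2\pi i\alpha j/p}$. Then $\hat\nu(0)=H^2$, and $\sum_\alpha|\hat\nu(\alpha)|=pH$ by Parseval's identity.

The bound of Weil [15] states that

$$\Big|\sum_{j\not\equiv0}e^{2\pi i(\alpha j+\beta j^{-1})/p}\Big|\le2\sqrt p\qquad\text{for }(\alpha,\beta)\not\equiv(0,0),$$

where $j^{-1}$ is the inverse modulo $p$. Since $H^2\ge4p^{3/2}$, it follows that

$$\sum_{j\not\equiv0}\nu(j)\,\nu(rj^{-1})\ge\frac{(p-1)H^4}{p^2}-2\sqrt p\,H^2>0 .$$

Hence $bh\equiv r\pmod p$ for some integers $b,h\in[2H,4H]$.

Choose $b_i,h_i$ in this way so that $b_ih_i\,A/p_i\equiv-1\pmod{p_i}$. Then $1+\sum_ib_ih_iA/p_i$ is divisible by every $p_i$, so it equals $h_0A$ for a positive integer $h_0$. This is (13), which also gives $h_0=O(d^{1/2})$. □

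**Proof of Theorem 4.** We use two fixed polynomials of one variable,

$$g(t)=t(2+5t+4t^2),\qquad\omega(t)=8+t^2(t-2)^2 .$$

We have $2+5t+4t^2\ge7/16$ and $g'(t)=2(1+2t)(1+3t)$. Thus $g(t)$ has the sign of $t$, it satisfies $|g(t)|\ge7|t|/16$, and it has a strict local minimum at $-1/3$. The function $\omega$ has a strict local maximum at $1$. The rational functions

$$\mu(t)=\frac{tg'(t)}{g(t)},\qquad\ell(t)=\frac{t\omega'(t)}{\omega(t)}=\frac{4t^2(t-1)(t-2)}{\omega(t)}$$

are bounded on $\mathbb R$, with $\mu(0)=1$, $\ell(0)=0$ and $\ell\ge-1/2$.

*Step 1: the polynomial.* Put $k=n-2$. We take

$$f=g(X)\,W+\kappa\Big(\sum_{i=1}^ku_i-X^DZ\Big), \tag{14}$$

where $\kappa>0$ will be chosen small and the other symbols are defined as follows.

If $n\ge3$, the variables are $X,y_1,\dots,y_k,z$. With the numbers of Lemma 3, let

$$u_i=y_i^{p_i}z^{h_i},\qquad Z=z^{h_0}\prod_iy_i^{b_i},\qquad D=d-h_0-\sum_ib_i,$$

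$$r=\lfloor p_1/h_1\rfloor+1,\qquad v=y_1^rz,\qquad W=\omega(v)\prod_i\omega(y_i).$$

Here $D=d-O(d^{3/4})$ and $r=O(d^{1/4})$. By (13),

$$|Z|=|z|^{1/A}\prod_i|u_i|^{b_i/p_i}. \tag{15}$$

Consequently, if $Z\neq0$ and all $|u_i|\le1$, then

$$|z|\ge|Z|^A,\qquad|y_i|\le|z|^{-h_i/p_i},\qquad|v|\le|z|^{1-rh_1/p_1}, \tag{16}$$

and the last exponent is negative.

If $n=2$, the variables are $y,z$, the sum in (14) is empty, and

$$A=D=\lfloor\sqrt d\rfloor-1,\qquad X=y^Az-1,\qquad Z=y^{A-1}z,\qquad W=\omega(y).$$

In this case

$$yZ=X+1,\qquad Z^A=(X+1)^{A-1}z. \tag{17}$$

In both cases $W\ge1$, and $\deg f\le d$ for large $d$. The number $q=A(D-1)$ satisfies $q\ge d^{n-1}(1-O(d^{-1/4}))$, with a constant depending only on $n$. Since $N\le d^{n-1}$, for large $d$ we have

$$\frac1q\le\frac{1+C_nd^{-1/4}}N. \tag{18}$$

*Step 2: the geometry.* Let $\Omega$ be the open set on which $z$ and all the $y$-variables are positive. By (15) or (17), the map $(X,u_1,\dots,u_k,Z)$ is a homeomorphism of $\Omega$ onto $J\times(0,\infty)^{k+1}$. Here $J=\mathbb R$ if $n\ge3$, and $J=(-1,\infty)$ if $n=2$.

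Let $P=(-\frac13,1,\dots,1)$ if $n\ge3$, and $P=(1,\frac23)$ if $n=2$. Then $X(P)=-\frac13$, $u_i(P)=1$ and $0<Z(P)\le1$. Near $P$, the function $X$ and the arguments of $\omega$ in $W$ form a coordinate system, and these arguments equal $1$ at $P$. The identity

$$g(X)W-g(-\tfrac13)W(P)=\big(g(X)-g(-\tfrac13)\big)W+|g(-\tfrac13)|\,\big(W(P)-W\big)$$

shows that $g(X)W$ has a strict local minimum at $P$.

Choose $\rho>0$ so that this minimum is strict on the ball $\|x-P\|\le\rho$ and $X<0$ on that ball. Then fix $\kappa\in(0,7/16)$ so small that

$$\min_{\|x-P\|=\rho}f(x)>f(P),\qquad g(-\tfrac13)+\kappa(k+1)<0. \tag{19}$$

In particular $f(P)<0$.

By (16) or (17), $W$ is bounded on the part of $\Omega$ where $0\le X\le1$, all $u_i\le1$ and $Z\ge1$. Hence $g(X)W+\kappa kX\le BX$ on that set, for some constant $B$. Choose $\Lambda_0\ge1$ with $B-\kappa\Lambda_0<f(P)$. Let $P'\in\Omega$ be the point with $X=u_i=1$ and $Z=\Lambda_0$. Then $f(P')<f(P)$ and $\|P'-P\|>\rho$.

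We claim that the minimax value between $P$ and $P'$ is $0$. Every path between them meets the boundary of $\Omega\cap\{X>0\}$. On this boundary $X\ge0$, $u_i\ge0$ and $X^DZ=0$, so $f\ge0$.

For the opposite inequality, take $\delta\in(0,1)$ and $\Lambda>\Lambda_0$. Join $P$ to $P'$ by five arcs in the coordinates $(X,u,Z)$, keeping the unmentioned coordinates fixed on each arc.

1. Decrease all $u_i$ from $1$ to $\delta$. Here $f<0$ by (19).
2. Increase $X$ to $0$. Here $f\le-\frac7{16}|X|+\kappa|X|+\kappa k\delta\le\kappa k\delta$.
3. Increase $Z$ to $\Lambda$. Here $f=\kappa k\delta$.
4. Put $X=t$ and $u_i=\max\{t,\delta\}$ for $0\le t\le1$. Here $f\le\kappa k\delta+Bt-\kappa\Lambda t^D$.
5. Decrease $Z$ to $\Lambda_0$. Here $f\le B-\kappa\Lambda_0<0$.

Since $\max_{t\in[0,1]}(Bt-\kappa\Lambda t^D)\to0$ as $\Lambda\to\infty$, the claim follows by letting $\delta\to0$ and $\Lambda\to\infty$.

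*Step 3: the compactness condition.* Write $\tau=1+\|x\|$ and $\beta=\tau\lambda$. We prove that there is no sequence in $\mathbb R^n$ along which

$$f\to0\qquad\text{and}\qquad\beta=o(\tau^{-1/q}). \tag{20}$$

Suppose there is one. In this step the symbols $O$ and $o$ refer to the sequence, with $f$ fixed. It suffices to show that, for late terms,

$$\kappa D|X|^{D-1}|Z|\ge1,\qquad Z=O(\tau^{1/A}),\qquad X=O(\beta). \tag{21}$$

Indeed, (21) and (20) give $1=O(\beta^{D-1}\tau^{1/A})=o(1)$, which is absurd.

Put $m_0=g(X)W$, $m_i=\kappa u_i$ and $m_*=\kappa X^DZ$. Then $f=m_0+\sum_{i=1}^km_i-m_*$ and $|X|\le\frac{16}7|m_0|$.

First let $n\ge3$. Put $\ell_1=\ell(y_1)+r\ell(v)$, and $\ell_i=\ell(y_i)$ for $i\ge2$. The expressions

$$\begin{aligned}X\partial_Xf&=\mu(X)m_0-Dm_*,\\ y_i\partial_{y_i}f&=\ell_im_0+p_im_i-b_im_*,\\ z\partial_zf&=\ell(v)m_0+\sum_{i=1}^kh_im_i-h_0m_*\end{aligned}$$

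are all $O(\beta)$. The first two lines give

$$m_*=\frac{\mu(X)}Dm_0+O(\beta),\qquad m_i=\frac1{p_i}\Big(\frac{b_i\mu(X)}D-\ell_i\Big)m_0+O(\beta). \tag{22}$$

The functions $\mu$ and $\ell$ are bounded by absolute constants. For large $d$ we have $p_i,D\ge d/2$ and $b_i\le d$, and $r/d\to0$ as $d\to\infty$. So if $d_n$ is large enough, the absolute values of the $k+1$ coefficients of $m_0$ in (22) have sum at most $1/2$ at every point. Hence $|f|\ge|m_0|/2-O(\beta)$. It follows that $m_0$, $X$ and all $u_i$ tend to zero.

Now $\partial_Xf=g'(X)W-\kappa DX^{D-1}Z\to0$, while $g'(X)\to2$ and $W\ge1$. This proves the first assertion of (21), and shows that $|Z|\to\infty$. By (16) the second assertion holds, and $y_i\to0$, $v\to0$. Therefore $\ell_i\to0$ and $\ell(v)\to0$. Using (13), we find

$$O(\beta)=z\partial_zf-\sum_{i=1}^k\frac{h_i}{p_i}\,y_i\partial_{y_i}f=o(1)\,m_0-\frac{m_*}A .$$

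Together with (22) and $\mu(X)\to1$, this gives $m_0=O(\beta)$. The third assertion of (21) follows.

Now let $n=2$. Direct differentiation gives

$$y\partial_yf-Az\partial_zf=\ell(y)m_0+m_*, \tag{23}$$

$$y\partial_yf-(A-1)z\partial_zf=(X+1)\big(g'(X)W-\kappa DX^{D-1}Z\big)+\ell(y)m_0. \tag{24}$$

Both expressions are $O(\beta)$. Adding $f=m_0-m_*$ to (23) yields $(1+\ell(y))m_0\to0$. Since $\ell\ge-1/2$, we get $m_0\to0$ and $X\to0$.

Then (24) gives the first assertion of (21), so $|Z|\to\infty$. By (17) the second assertion holds and $y\to0$, whence $\ell(y)\to0$. Multiply (24) by $X/(X+1)$ and eliminate $m_*$ by means of (23). We obtain

$$\Big(\mu(X)+D\ell(y)+\frac{X\ell(y)}{X+1}\Big)m_0=O(\beta).$$

The factor in parentheses tends to $1$, so $m_0=O(\beta)$. This proves (21) for $n=2$ as well.

Thus no sequence satisfies (20). Considering constant sequences, we see that $K_0=\emptyset$. We also see that $f$ satisfies the $(\varphi_\theta-C)_0$-condition for every $\theta\ge1/q$.

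Finally, replace $f$ by $x\mapsto f(P+x)-f(P)$ and put $x^1=P'-P$. A translation changes $\varphi_\theta$ only by a factor bounded above and below by positive constants. Step 2 gives (i) and (ii), and shows that the new minimax value corresponds to the old level $0$. Step 3 and (18) give (iii) and (iv). □

## REFERENCES

[1] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[2] S. A. Broughton, Milnor numbers and the topology of polynomial hypersurfaces, *Invent. Math.* **92** (1988), 217-241.

[3] G. Cerami, Un criterio di esistenza per i punti critici su varietà illimitate, *Rend. Ist. Lombardo Sci. Lett.* **112** (1978), 332-336.

[4] J.-N. Corvellec, Quantitative deformation theorems and critical point theory, *Pacific J. Math.* **187** (1999), 263-279.

[5] S. T. Dinh and T. S. Pham, The mountain pass theorem in terms of tangencies, arXiv:2105.07138.

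[6] W. Fulton, *Intersection Theory*, Springer, Berlin, 1984.

[7] J. Gwoździewicz and S. Spodzieja, The Łojasiewicz gradient inequality in a neighbourhood of the fibre, *Ann. Polon. Math.* **87** (2005), 151-163.

[8] A. E. Ingham, On the difference between consecutive primes, *Quart. J. Math. Oxford* **8** (1937), 255-266.

[9] Z. Jelonek and K. Kurdyka, Reaching generalized critical values of a polynomial, arXiv:1203.0539.

[10] J. Kollár, An effective Łojasiewicz inequality for real polynomials, *Period. Math. Hungar.* **38** (1999), 213-221.

[11] A. Kristály, V. V. Motreanu and Cs. Varga, A minimax principle with a general Palais-Smale condition, *Comm. Appl. Anal.* **9** (2005), 285-297.

[12] K. Kurdyka, P. Orro and S. Simon, Semialgebraic Sard theorem for generalized critical values, *J. Differential Geom.* **56** (2000), 67-92.

[13] M. Schechter, A bounded mountain pass lemma without the (PS) condition and applications, *Trans. Amer. Math. Soc.* **331** (1992), 681-703.

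[14] I. E. Shparlinski, Modular hyperbolas, *Jpn. J. Math.* **7** (2012), 235-294.

[15] A. Weil, On some exponential sums, *Proc. Nat. Acad. Sci. U.S.A.* **34** (1948), 204-207.

[16] C.-K. Zhong, On Ekeland's variational principle and a minimax theorem, *J. Math. Anal. Appl.* **205** (1997), 239-250.
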